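\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand\Min{\ensuremath{\mathsf{Min}}}
\newcommand\Max{\ensuremath{\mathsf{Max}}}
\newcommand\G{\mathcal G}
\newcommand\Val{\mathsf{Val}}
\newcommand\Lo{\mathsf{Lo}}
\newcommand\Hi{\mathsf{Hi}}
\newcommand\Ptr{\Pi^{\mathrm{tr}}}
\newcommand\Pfin{\Pi^{\mathrm{fin}}}

\title{Simple Priced Timed Games with Few and with Many Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a simple priced timed game, two players share one time unit and compete over the cost of reaching a target. Brihaye, Geeraerts, Haddad, Lefaucheux and Monmege state that these games have pseudo-polynomially many cutpoints and can be solved in pseudo-polynomial time. We show that this is false in general, and we replace it by a sharp statement. The relevant parameter is the number $d$ of distinct rates, slopes of final costs included.

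A game with $n$ locations and rates in $[-R,R]$, $R\geq1$, has at most $9R(2n+1)^{\lfloor d/2\rfloor+1}$ cutpoints, whatever its integer transition weights. For fixed $d$, it can be solved in pseudo-polynomial time. For each fixed $d\geq3$, games with rational final costs attain the bound up to logarithmic factors, provided that $R\geq d$ and $n$ exceeds a constant multiple of $\log R$.

When $d$ is unbounded, acyclic games with non-negative weights of order $n^2$ can have $2^{\Omega(n)}$ cutpoints, and the value problem for simple games is EXPTIME-complete even with unary weights. For fixed $d\geq25$, no deterministic Turing machine decides it in time $O(n^{d/2-10})$, even with weights at most $n$. A cutpoint bound with the same exponent holds for all one-clock games with a bounded clock.
\end{abstract}

\section{Introduction}

A controller for a real-time system has to meet its goal against every behaviour of its environment, and should do so cheaply. Priced timed games (PTGs for short) model this situation. Two players, \Min{} and \Max, move through the locations of a timed automaton. Transitions have weights, and waiting in a location is charged at the rate of that location. Player \Min{} wants to reach a target at the lowest price, and \Max{} opposes it.

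A one-clock PTG is \emph{simple} (an SPTG) if the clock is never reset and its only constraint is to stay in $[0,1]$. The value of a location is then a piecewise affine function of the clock. The number of \emph{cutpoints} between the pieces determines the size of the solution, and largely the cost of computing it.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=5,yscale=1.2]
\draw[->] (0,0)--(1.1,0) node[below]{$t$};
\draw[->] (0,-1.1)--(0,1);
\node[left] at (0,-1){$-1$};
\node[left] at (0,-.5){$-\frac12$};
\draw[dashed] (.25,-1)--(.75,1) node[right]{$f$};
\draw[thick] (0,-1)--(.25,-1)--(1,.5) node[right]{$g_1$};
\draw[thick] (0,-.5)--(.375,-.5)--(.875,.5) node[above]{$g_2$}--(1,.5);
\begin{scope}[xshift=1.4cm]
\draw[->] (0,0)--(1.1,0) node[below]{$t$};
\draw[->] (0,-1.1)--(0,1);
\draw[thick] (0,-.5)--(.375,-.5)--(.6875,.125) node[above]{$\min(g_2,-g_1)$}--(1,-.5);
\end{scope}
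\end{tikzpicture}
\caption{Waiting turns one change of sign into two.}
\label{fig:double}
\end{figure}

Figure~\ref{fig:double} shows how cutpoints can multiply without any weight on transitions. Let $t$ be the remaining time, and consider a location of value $f(t)=4t-2$. Choices of the two players can truncate $f$ to $[-1,1]$ and to $[-\frac12,\frac12]$. In front of each truncation, put a location of \Min{} with rate~$2$. The resulting values $g_1$ and $g_2$ vanish at $\frac34$ and $\frac58$ respectively. A mirrored copy of the game has value $-g_1$, and $\min(g_2,-g_1)$ changes sign twice. We shall see that a gadget of constant size can double all the changes of sign of a suitable function at once. Each repetition needs two new rates, but no large ones.

\subsection*{Related work.}
PTGs were studied in~\cite{ABM04,BCFL04}, and the existence of a strategy meeting a given price is undecidable with three clocks~\cite{BBM06}. One-clock games with non-negative weights were solved in~\cite{BLMR06}, and then in exponential time in~\cite{Rut11,HIM13}. Hansen, Ibsen-Jensen and Miltersen~\cite{HIM13} gave a sweep-line algorithm and a bound of $12^n$ cutpoints for SPTGs with $n$ locations and non-negative weights. Fearnley, Ibsen-Jensen and Savani~\cite{FIS20} exhibited exponentially many cutpoints and proved PSPACE-hardness. Their weights are exponentially large once scaled to integers, so their results leave room for a pseudo-polynomial algorithm.

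With negative weights, such an algorithm is known when the rates take two values in a set $\{-c,0,c\}$~\cite{BGK14}. Brihaye, Geeraerts, Haddad, Lefaucheux and Monmege solved all SPTGs in exponential time~\cite{BGH15}. The closest work to ours is their journal article~\cite{BGH22}. Its main theorem (Theorem~3.4) asserts pseudo-polynomial bounds on cutpoints and running time for all SPTGs. Its Theorem~5.13 gives $O((\Ptr)^4n^9)$ cutpoints, where $\Ptr$ bounds the transition weights. Building on it, Monmege, Parreaux and Reynier~\cite{MPR22} proved decidability for all one-clock PTGs with a bounded clock.

\subsection*{Contributions.}
The main theorem of~\cite{BGH22} does not hold as stated. We give counterexamples and determine what is true in its place, in terms of the number $d$ of distinct rates (slopes of final costs included).

On the positive side, we bound the number of cutpoints by a quantity that is \emph{linear} in the largest rate, \emph{independent} of the transition weights, and of degree $\lfloor d/2\rfloor+1$ in $n$. This gives a pseudo-polynomial algorithm for SPTGs with any fixed number of rates.

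On the negative side, we show that this degree is exact for each $d\geq3$, and that the exponent of any deterministic algorithm must grow linearly with $d$. With unboundedly many rates, the value problem is EXPTIME-complete for unary weights. This excludes a pseudo-polynomial algorithm without any complexity assumption. The decidability results of~\cite{BGH15,BGH22,MPR22} are not in question, although the running-time analysis of~\cite{MPR22} quotes the refuted bound.

Several tools come from elsewhere. Our algorithm extends the sweep of~\cite{HIM13} to negative weights, by means of the switching strategies of~\cite{BGHM17,BGH22}. Folding a value function, and treating locations as gates on signals, are ideas of~\cite{FIS20}. We encode stacks as in~\cite{SS95}. Counting one slope at a time is in the spirit of work on monotone paths in line arrangements~\cite{Dum05}. Two of our gadgets imitate familiar electronic circuits, the delay-and-XOR frequency doubler and the sample-and-hold register.

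\section{Simple priced timed games}

\subsection{Notations and definitions}
We use the model of~\cite{BGH22}.

\begin{defi}
An SPTG $\G$ has a finite set of locations $L=L_{\Min}\uplus L_{\Max}\uplus L_f$, a set $L_u\subseteq L\setminus L_f$ of \emph{urgent} locations, and transitions $\Delta\subseteq(L\setminus L_f)\times L$. A map $\pi$ gives integer weights to transitions and to non-final locations. Each \emph{final} location $\ell\in L_f$ has an affine cost function $\varphi_\ell$ with rational coefficients.
\end{defi}

In a configuration $(\ell,\nu)\in(L\setminus L_f)\times[0,1]$, the owner of $\ell$ picks a transition $(\ell,\ell')$ and a clock value $\nu'\in[\nu,1]$, with $\nu'=\nu$ if $\ell$ is urgent. The play moves to $(\ell',\nu')$ at cost $(\nu'-\nu)\pi(\ell)+\pi(\ell,\ell')$. The price of a play ending in a final configuration $(\ell,\nu)$ is the sum of its costs plus $\varphi_\ell(\nu)$. All other maximal plays have price $+\infty$. The value $\Val(\ell,\nu)$ is the infimum of the prices that \Min{} can guarantee. The \emph{value problem} asks whether $\Val(\ell,0)$ is at most a given threshold.

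We measure time backwards and write $V_\ell(t)=\Val(\ell,1-t)$. A \emph{source} is a location that is final or non-urgent. The \emph{rate} $r_p$ of a source $p$ is $\pi(p)$ if $p$ is not final, and the slope of $t\mapsto\varphi_p(1-t)$ otherwise. We let
\begin{itemize}
\item $n$ be the number of locations, and $n_s$ the number of sources;
\item $d$ be the number of distinct rates, and $R=\max(1,\max_p|r_p|)$;
\item $\Ptr$ and $\Pfin$ be the largest absolute values of transition weights and of final costs;
\item $C(\G)$ be the number of \emph{cutpoints}, that is, of times in $(0,1)$ at which at least one finite $V_\ell$ changes slope.
\end{itemize}
An SPTG is \emph{plain} if no location is urgent, all final costs are zero and all weights are non-negative. Plain games belong to the model of~\cite{HIM13,FIS20}.

\subsection{Properties of the value}
We use the following facts from~\cite{BGH22}, all proved there before, and independently of, the bound that we refute.
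\begin{itemize}
\item PTGs are determined (Theorem~2.2). As usual, the value of a configuration is the optimum, over the moves of its owner, of the cost of the move plus the value reached.
\item The vector $V(0)$ is the value of an untimed game, and is computable in time polynomial in the size of $\G$, $\Ptr$ and $\Pfin$ (Section~4.1).
\item Each $V_\ell$ is finite everywhere or equal to one infinite constant. Locations of infinite value can be deleted without changing the other values (beginning of Section~5).
\end{itemize}

\subsection{Main results}

\begin{thm}\label{thm:upper}
The finite value functions of an SPTG $\G$ are continuous and piecewise affine, with
\[
C(\G)\leq 9R\,(2n+1)^{\lfloor d/2\rfloor+1}
\qquad\text{and}\qquad
C(\G)\leq 33R\,n^2\,3^{n_s}.
\]
Given $V(0)$, the value functions, and optimal strategies of both players if all values are finite, are computable in time polynomial in $C(\G)$ and the binary size of $\G$. In particular, SPTGs with a fixed number of rates can be solved in pseudo-polynomial time.
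\end{thm}

\begin{thm}\label{thm:tight}
For every $d\geq3$ there is $c>0$ with the following property. For all integers $R\geq d$ and $n\geq(\log R)/c$, some acyclic SPTG with at most $n$ locations and at most $d$ rates, all in $[-R,R]$, has at least
\[
\frac{c\,R\,n^{\lfloor d/2\rfloor+1}}{\log R\,\log^2n}
\]
cutpoints. For odd $d$, the factor $\log^2n$ can be omitted.
\end{thm}

\begin{thm}\label{thm:exp}
For every $k\geq1$, there is an acyclic plain SPTG with $O(k)$ locations and weights $O(k^2)$ in which one value function has at least $2^k$ cutpoints.
\end{thm}

\begin{thm}\label{thm:hard}
The value problem for SPTGs is EXPTIME-complete, even for plain games with weights and threshold in unary. For each fixed $d\geq25$, no deterministic multitape Turing machine decides it in time $O(n^{d/2-10})$ on plain games with at most $d$ rates whose weights and threshold are at most $n$.
\end{thm}

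\subsubsection*{Proof strategy.}
Section~\ref{sec:upper} builds the value functions piece by piece and draws them modulo~$1$, which makes the transition weights disappear. A new line can then start only where a line of larger slope meets one of smaller slope. We can therefore count lines from the largest slope downwards and from the smallest upwards, and the two counts meet after $d/2$ steps. Section~\ref{sec:lower} iterates the gadget of Figure~\ref{fig:double}. Section~\ref{sec:hard} uses the resulting oscillation to clock a machine.

\section{Solving SPTGs with few rates}\label{sec:upper}

In this section we delete the locations of infinite value, which increases none of our parameters.

\subsection{The sweep}
For $x\in\mathbb R^L$, the \emph{slack} of a transition $(\ell,\ell')$ is $\pi(\ell,\ell')+x_{\ell'}-x_\ell$ if $\ell\in L_{\Min}$, and the opposite number if $\ell\in L_{\Max}$. A transition of slack zero is \emph{tight}.

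The \emph{slope game} $\mathcal S(x)$ is an untimed game on $L$. The owner of $\ell$ may follow a tight transition or, if $\ell$ is not urgent, stop with payoff $r_\ell$. At a final location $\ell$ the play stops with payoff $r_\ell$. Infinite plays have payoff $+\infty$, and \Min{} minimises. We call $x$ \emph{admissible} if all slacks are non-negative, every urgent location has a tight transition, and \Min{} can force $\mathcal S(x)$ to stop from every location.

For admissible $x$, the game $\mathcal S(x)$ is solved in polynomial time by computing, for each rate $r$, the attractor of \Min{} to the stops of payoff at most $r$. The value $s_\ell$ is the least $r$ whose attractor contains $\ell$. It is the minimum or the maximum, according to the owner, of the values of the options at~$\ell$.

Let $\alpha$ be the positional strategy of \Min{} that plays at $\ell$ the attractor move for $s_\ell$. Let $\beta$ be a positional strategy of \Max{} that picks an option of value $s_\ell$. The options chosen by $\alpha$ and $\beta$ preserve $s$. Along a play conforming to $\alpha$, the pair (value, attractor rank) decreases lexicographically, so the play stops. Both strategies are optimal.

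A path of $\G$ \emph{follows} a positional strategy of \Min{} if all its transitions leaving $L_{\Min}$ are prescribed by that strategy.

\begin{lem}\label{lem:cycles}
Suppose that all slacks at $x$ are non-negative and that the positional strategy $\alpha$ forces $\mathcal S(x)$ to stop. Then every cycle of $\G$ that follows $\alpha$ has weight at most $-1$.
\end{lem}
\begin{proof}
The weight of the cycle is minus the sum of the slacks of its transitions leaving $L_{\Max}$. If it were zero, the whole cycle would be tight and would give an infinite play of $\mathcal S(x)$ conforming to $\alpha$. So it is a negative integer.
\end{proof}

\begin{lem}\label{lem:init}
At $x=V(0)$, all slacks are non-negative, every non-final location has a tight transition, and \Min{} can force a visit to $L_f$ in the graph of tight transitions.
\end{lem}
\begin{proof}
The first two claims are the optimality equations. Suppose that $\ell$ lies outside the attractor of $L_f$ in the tight graph. Let \Max{} play only tight transitions in $\G$, staying outside this attractor whenever it can. A play from $\ell$ at $t=0$ that reaches $L_f$ must then contain a non-tight transition of \Min. Its price is at least $x_\ell$ plus the least positive slack. This contradicts $x_\ell=V_\ell(0)$.
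\end{proof}

Put $t_0=0$ and $X(0)=V(0)$. Let $\alpha_0$ be an attractor strategy given by Lemma~\ref{lem:init}, and let $\beta_0$ choose tight transitions. Given $t_{i-1}<1$ with $X(t_{i-1})$ admissible, let $s^i,\alpha_i,\beta_i$ be the solution of $\mathcal S(X(t_{i-1}))$, and set
\[
X(t)=X(t_{i-1})+(t-t_{i-1})\,s^i\qquad(t_{i-1}\leq t\leq t_i).
\]
Here $t_i$ is the first time at which a transition that was not tight at $t_{i-1}$ becomes tight, or $1$ if this does not happen earlier. We call $(t_{i-1},t_i]$ \emph{phase}~$i$.

The slack of a transition that is tight at $t_{i-1}$ does not decrease during the phase, by the optimality equations of the slope game. The transitions chosen by $\alpha_i$ and $\beta_i$ remain tight. A cycle that is tight at $t_i$ has weight zero, so it cannot follow $\alpha_i$, by Lemma~\ref{lem:cycles}. Thus $\alpha_i$ also forces $\mathcal S(X(t_i))$ to stop. Hence $X(t_i)$ is admissible, and the sweep can continue.

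We write $y\equiv y'$ when $y-y'$ is an integer.

\begin{lem}\label{lem:props}
The first $N$ phases of the sweep have the following properties.
\begin{enumerate}
\item For a source $p$, all slopes of $X_p$ are at most $r_p$ if $p\in L_{\Min}$, at least $r_p$ if $p\in L_{\Max}$, and equal to $r_p$ if $p\in L_f$.
\item For every phase $i$ and location $\ell$, some source $p$ satisfies $s^i_\ell=s^i_p=r_p$ and $X_\ell\equiv X_p$ throughout the phase.
\item For $0<i<N$ and every $\ell$, there are $p,p'$ with $X_p(t_i)\equiv X_{p'}(t_i)\equiv X_\ell(t_i)$ and $s^i_{p'}\leq s^{i+1}_\ell\leq s^i_p$.
\item For $0<i<N$, we have $s^i\neq s^{i+1}$, and there are $\ell,\ell'$ with $X_\ell(t_i)\equiv X_{\ell'}(t_i)$ and $s^i_\ell\neq s^i_{\ell'}$.
\end{enumerate}
\end{lem}
\begin{proof}
Item (1) holds because stopping is an option at $p$. For (2), follow $\alpha_i$ and $\beta_i$ from $\ell$ until the play stops.

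For (3), play $\alpha_i$ against $\beta_{i+1}$ from $\ell$ in $\mathcal S(X(t_i))$. The play stops at some $p$ with $r_p\geq s^{i+1}_\ell$. If $p\in L_{\Min}$, then $\alpha_i$ stops at $p$, so $r_p=s^i_p$. Otherwise $r_p\leq s^i_p$ by (1). In the same way, $\alpha_{i+1}$ against $\beta_i$ stops at some $p'$ with $s^i_{p'}\leq r_{p'}\leq s^{i+1}_\ell$. Both plays use tight transitions, which gives the congruences.

For (4), take a transition $(\ell,\ell')$ that becomes tight at $t_i$. Its slack decreases in phase $i$ and does not decrease in phase $i+1$.
\end{proof}

\subsection{Few rates give few cutpoints}
Fix the first $N$ phases. We do not yet assume that $t_N=1$.

A \emph{segment} is a pair $(I,\psi)$ of the following kind. The function $\psi$ is affine and is taken up to an integer constant. The interval $I=(a,b]$ is a maximal non-empty union of consecutive phases on each of which $X_\ell\equiv\psi$ for some $\ell$, which may depend on the phase. We say that this $\ell$ \emph{draws} the segment in that phase. The segment \emph{arrives} at $(t,y)$ if $t\in I$ and $\psi(t)\equiv y$.

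A \emph{collision} is a triple $(\sigma,\sigma',t)$ such that the segments $\sigma$ and $\sigma'$ arrive at a common point at time $t$, and $\sigma$ has strictly smaller slope than $\sigma'$. By Lemma~\ref{lem:props}(4), there are at least $N-1$ collisions.

At most $n$ segments are present in each phase, so their intervals have total length at most $n$. By Lemma~\ref{lem:props}(2), a segment of slope $r$ is drawn in each of its phases by a source of rate $r$. Lemma~\ref{lem:props}(3) gives the following fact, which is trivial inside a phase.
\begin{quote}
$(\star)$ If $X_\ell$ has right slope $s$ at $t\in(0,t_N)$, then a segment of slope at least $s$ arrives at $(t,X_\ell(t))$.
\end{quote}

Let $\rho_1>\dots>\rho_d$ be the rates, and let $n_i$ be the number of sources of rate $\rho_i$. Let $\mathcal H_i$ be the set of segments of slope at least $\rho_i$, and let $Z_i$ be the number of collisions between members of $\mathcal H_i$.

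An \emph{$i$-catch} of a source $p$ is a pair $(\sigma,t)$ such that $\sigma\in\mathcal H_i$ arrives at $(t,X_p(t))$ with a slope strictly larger than the left slope of $X_p$ at $t$.

\begin{lem}\label{lem:catch}
Every source has at most $U_i=|\mathcal H_i|+Z_i+2Rn$ $i$-catches.
\end{lem}
\begin{proof}
Fix $p$ and $\sigma=(I,\psi)\in\mathcal H_i$, and put $u=\psi-X_p$. The catches by $\sigma$ are the times of $I$ at which $u$ reaches an integer strictly from below. Let $t<t'$ be two consecutive ones.

If $u(t')>u(t)$, then $u(t')\geq u(t)+1$. As $u$ is $2R$-Lipschitz, this happens at most $2R|I|$ times.

If $u(t')\leq u(t)$, there is a last $t''\in[t,t')$ with $u(t'')=u(t')$, and $u$ has negative right slope there. So $X_p$ leaves $\sigma$ at $t''$ with a larger slope. By $(\star)$, there is a collision $(\sigma,\sigma',t'')$, and $\sigma'\in\mathcal H_i$. Different choices of $\sigma$ and $t$ give different collisions.

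Count also the first catch by each $\sigma$, and sum over $\mathcal H_i$.
\end{proof}

\begin{lem}\label{lem:rec}
We have $U_1+1\leq4Rn$, and $U_{i+1}+1\leq(1+2n_{i+1})(U_i+1)$ for $1\leq i<d$.
\end{lem}
\begin{proof}
Suppose that a segment of slope $r$ starts at a time $a>0$. By maximality, no segment of slope $r$ arrives at its starting point. By $(\star)$, one of strictly larger slope does. Hence all members of $\mathcal H_1$ start at $0$, so $|\mathcal H_1|\leq n$. Since $Z_1=0$, the first claim follows.

Now let $r=\rho_{i+1}$. Consider a collision $(\sigma,\sigma',t)$ where $\sigma$ has slope $r$. Then $(\sigma',t)$ is an $i$-catch of a source $p$ of rate $r$ that draws $\sigma$ just before $t$. As $p$ and $t$ determine $\sigma$, we get
\[
Z_{i+1}-Z_i\leq n_{i+1}U_i .
\]

Assign each segment of slope $r$ to a source of rate $r$ that draws it in its first phase. The segments assigned to one source $p$ have distinct starting times. At each positive starting time, the left slope of $X_p$ differs from $r$. We use Lemma~\ref{lem:props}(1) in three cases.
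\begin{itemize}
\item If $p$ is final, there is no positive starting time.
\item If $p\in L_{\Min}$, the left slope at a positive starting time is below $r$, and a segment of slope above $r$ arrives there. This is an $i$-catch.
\item If $p\in L_{\Max}$, let $a<a'$ be consecutive starting times. The slope of $X_p$ is $r$ just after $a$ and above $r$ just before $a'$. It therefore changes from $r$ to a larger value at some time of $(a,a')$. By $(\star)$, there is an $i$-catch at that time.
\end{itemize}
Thus $|\mathcal H_{i+1}|-|\mathcal H_i|\leq n_{i+1}(U_i+1)$. Adding the two estimates proves the lemma.
\end{proof}

\begin{prop}\label{prop:count}
The sweep reaches $t=1$ after some number $N$ of phases, and $N-1$ satisfies both bounds of Theorem~\ref{thm:upper}.
\end{prop}
\begin{proof}
It suffices to bound the number of collisions in any finite part of the sweep. There are none if $d\leq1$. Otherwise, put $h=\lfloor d/2\rfloor$ and $A=\min\{(2n+1)^{h-1},3^{n_s}\}$. Since $1+2n_i\leq3^{n_i}$, Lemma~\ref{lem:rec} gives
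\[
|\mathcal H_h|\leq4RnA,\qquad Z_{\lceil d/2\rceil}\leq12Rn^2A .
\]
We have used only Lemma~\ref{lem:props}, whose statement is invariant under negating $X$ and the rates and exchanging the players. So the same bounds hold for the $h$, respectively $\lceil d/2\rceil$, smallest slopes.

Every collision not yet counted pairs one of the $h$ largest slopes with one of the $h$ smallest. Charge each such pair of segments with overlapping intervals $I,I'$ to the one that starts later, breaking ties arbitrarily. The other is present in its first phase, so there are at most $8Rn^2A$ pairs. A pair collides at most $1+2R|I\cap I'|$ times, and the lengths $|I\cap I'|$ sum to at most $n^2/4$.

The total is at most $24Rn^2A+8Rn^2A+Rn^2/2\leq33Rn^2A$. Finally, $33n^2\leq9(2n+1)^2$.
\end{proof}

\subsection{The sweep computes the value functions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that $X=V$, writing configurations in remaining time. On final locations, $X$ is the final cost. Slacks are non-negative, so Lemma~\ref{lem:props}(1) shows that any move of \Min{} from $(\ell,t)$ to $(\ell',t')$ costs at least $X_\ell(t)-X_{\ell'}(t')$. Any move of \Max{} costs at most this difference.

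Call $\{0\}$ phase $0$. At $(\ell,t)$ with $t$ in phase $i$, let \Min{} find the largest $j\leq i$ for which $\alpha_j(\ell)$ is a transition. It takes this transition at once if $j=i$, and at remaining time $t_j$ otherwise. Define a strategy of \Max{} from the $\beta_j$ in the same way. The slope of $X_\ell$ is $r_\ell$ during the wait, and the transition is tight when taken. These moves therefore cost exactly the difference of $X$.

By summation, the strategy of \Max{} guarantees a price of at least $X_\ell(t)$. The strategy of \Min{} guarantees at most $X_\ell(t)$ on the plays that reach $L_f$. To ensure termination, let \Min{} switch after $K$ transitions to an attractor strategy for $L_f$ in the graph of $\G$. Such a strategy exists because the values are finite, and it needs at most $n$ transitions.

Group the first $K$ transitions by the phase in which they are taken. The group of phase $j$ is a path that follows $\alpha_j$. If it has $q$ transitions, it decomposes into a simple path and at least $q/n-1$ cycles. By Lemma~\ref{lem:cycles}, its weight is at most $n\Ptr+1-q/n$. A play in which \Min{} switches thus has price at most
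\[
(N+2)(n\Ptr+1)+R+\Pfin-K/n .
\]
Choose $K$ so that this is at most $\min_{\ell,t}X_\ell(t)$. Then $X=V$ and both strategies are optimal. By Lemma~\ref{lem:props}(4), $C(\G)=N-1$, and Proposition~\ref{prop:count} gives the bounds.

Each phase needs polynomially many arithmetic operations. Let $\delta$ be a common denominator of the rates. The length of each phase but the last is a slack divided by a difference of two rates. Hence a phase multiplies a common denominator of $t_i$ and $X(t_i)$ by an integer at most $2\delta R$. All numbers thus have length polynomial in $N$ and the size of $\G$.
\end{proof}

\section{SPTGs with many cutpoints}\label{sec:lower}

\subsection{Describing games by programs}
We work on an interval $[0,T]$ of remaining times, where $T$ is a positive integer. Rescaling it to $[0,1]$ multiplies all rates by $T$. For an integer $r$, let
\[
(\Lo_rf)(t)=\min_{0\leq u\leq t}\big(f(u)+r(t-u)\big),\qquad
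(\Hi_rf)(t)=\max_{0\leq u\leq t}\big(f(u)+r(t-u)\big).
\]
Thus $\Lo_rf$ is the largest function below $f$ whose slopes are at most $r$, and $\Hi_rf=-\Lo_{-r}(-f)$.

A \emph{program} defines each of finitely many variables by one instruction of the form
\[
b+rt,\qquad g+c,\qquad\min(g,g'),\qquad\max(g,g'),\qquad-g,\qquad\Lo_rg,
\]
where $g,g'$ are variables, $c,r$ are integers, and the \emph{intercept} $b$ is rational.

The game of a program has two locations $f^+$ and $f^-$ for each variable $f$. According to the instruction, $f^+$ is
\begin{itemize}
\item final with cost $b+rt$;
\item urgent, with a transition of weight $c$ to $g^+$;
\item an urgent location of \Min, or of \Max, with transitions to $g^+$ and $g'^+$;
\item urgent, with a transition to $g^-$; or
\item a non-urgent location of \Min{} of rate $r$, with a transition to $g^+$.
\end{itemize}
Unspecified weights are zero. The location $f^-$ is the mirror image of $f^+$: owners and superscripts are exchanged, and all numbers are negated. We keep only the locations reachable from some $f^+$. For an acyclic program, the optimality equations give $V_{f^\pm}=\pm f$ by induction.

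\begin{lem}\label{lem:plain}
Let $\G$ be an SPTG with finite values and zero transition weights, whose rates and intercepts are integers in $[-W,W]$. There is a plain SPTG with one more location, at most two more rates, weights at most $2W$, and values $V_\ell(t)+W+Wt$. It is acyclic if $\G$ is.
\end{lem}
\begin{proof}
Add $W$ to all rates and intercepts. This adds $W+Wt$ to the price of every play from remaining time $t$, and puts all rates and intercepts in $[0,2W]$.

Make the urgent locations non-urgent, with rate $2W$ for \Min{} and $0$ for \Max. This does not change $V(0)$. Nor do the new stops change the values of the slope games, which lie in $[0,2W]$. The sweep therefore produces the same functions.

Finally, replace each final location of cost $b+rt$ by a location of \Max{} of rate $r$, with a transition of weight $b$ to one new target of cost zero. As $r\geq0$, its value is $b+rt$.
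\end{proof}

\subsection{Multiplying the zeros of a wave}
Fix a time $\tau\in[0,T)$. For $b\in[0,1]$, a \emph{constant $b$} is a $1$-Lipschitz function $\kappa_b\colon[0,T]\to[0,b]$ equal to $b$ on $[\tau,T]$. The interval $[0,\tau]$ will later serve to produce small constants from integers. We write $[f]_b=\max(-\kappa_b,\min(\kappa_b,f))$.

\begin{defi}
A \emph{wave} of slope $s$ and amplitude $a\in(0,1]$ with zeros $z_1<\dots<z_N$ is a continuous function $f\colon[0,T]\to[-a,a]$ such that:
\begin{enumerate}
\item the \emph{ramps} $[z_i-a/s,z_i+a/s]$ lie in $[\tau,T]$ and have disjoint interiors;
\item on the $i$th ramp, $f$ is one of the two functions $\pm s(t-z_i)$;
\item $|f|=a$ on the rest of $[\tau,T]$, and $f$ is $1$-Lipschitz on $[0,\tau]$.
\end{enumerate}
\end{defi}

Put $f\oplus g=\max(\min(f,-g),\min(-f,g))$. If $|f|\leq a$ and $g=\pm a$, then $f\oplus g=\mp f$. So if two waves have the same slope and amplitude, and their ramps have disjoint interiors, then $f\oplus g$ is a wave whose zeros are those of $f$ and those of $g$.

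\begin{lem}\label{lem:mult}
Let $f$ be a wave of integer slope $s\geq2$ and amplitude $a$, with $N$ zeros. Let $0<\lambda\leq1/(4s)$ and $a_j=\lambda^ja$. From $f$ and constants $a_1,\dots,a_{m+1}$, one obtains with $O(m)$ instructions a wave of slope $s-1$ and amplitude $a_{m+1}$, with $mN$ zeros, whose ramps lie in those of $f$. The new instructions use only the rates $\pm(s-1)$ and no transition weights.
\end{lem}
\begin{proof}
For $1\leq j\leq m$, let
\[
f_j=\Hi_{1-s}\,\Lo_{s-1}\,[f]_{a_j}.
\]
Both operators fix a function on an initial interval where it is $1$-Lipschitz. For $t\geq\tau$, their optimum may therefore be taken over $u\geq\tau$.

Let $z$ be a zero of $f$. The corresponding ramp of $[f]_{a_j}$ starts at $z-a_j/s$. If it rises, $\Lo_{s-1}$ replaces it by a ramp of slope $s-1$ with the same starting point. If it falls, $\Hi_{1-s}$ does the same with slope $1-s$. The new ramp ends before $z+2a_j/(s-1)\leq z+a/s$, so it stays in the ramp of $f$, and nothing else changes. Thus $f_j$ is a wave of slope $s-1$ and amplitude $a_j$, with zeros
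\begin{equation}\label{eq:delay}
z+\frac{a_j}{s(s-1)} .
\end{equation}
For $j<m$, the zeros of $f_j$ and $f_{j+1}$ that come from $z$ are at distance
\[
\frac{(1-\lambda)a_j}{s(s-1)}\geq\frac{a_m}{2s(s-1)}\geq\frac{2a_{m+1}}{s-1}.
\]
The ramps of the waves $[f_j]_{a_{m+1}}$ therefore have disjoint interiors. Combine these $m$ waves by~$\oplus$.
\end{proof}

\subsection{The exponent is exact}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Take $T=1$ and $\tau=0$, and use rational final costs as constants. Let $h=\lfloor d/2\rfloor$, $e=\lfloor\log_2R\rfloor$ and $s=2^e$, so that $s>R/2\geq h$. For $m\geq\max(e,2)$ we build a program of size $O(dm)$. The theorem follows by taking $m$ proportional to $n$.

\emph{A first wave.} For $\xi\in[0,\frac12]$, let $g_0=st-s/2-\xi$, and let $g_i=|g_{i-1}|-s/2^{i+1}$ for $0<i<e$. The subtracted numbers are integers. By induction, $|g_i|$ is the distance from $g_0$ to the set of sums $\pm s/4\pm\dots\pm s/2^{i+1}$, and $g_i$ changes sign at each zero. So the zeros of $g_{e-1}$ are the times $(j+\xi)/s$, for odd $j$ between $1$ and $s-1$.

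Let $\mu=\lfloor m/e\rfloor$. Combine by $\oplus$ the waves $[g_{e-1}]_{1/(4\mu)}$ for $\xi=i/(2\mu)$, $1\leq i\leq\mu$. With $O(m)$ instructions and the rates $0,\pm s$, we obtain a wave of slope $s$ with $N_1=\mu s/2\geq mR/(8e)$ zeros.

\emph{Odd $d$.} Apply Lemma~\ref{lem:mult} $h-1$ times. This gives a wave $f$ with $N_1m^{h-1}$ zeros, using $2h+1=d$ rates. Add the variables $\max(f,b)$ for $m$ distinct positive numbers $b$ below the amplitude of $f$. Each has a cutpoint inside every ramp, and these $N_1m^h$ cutpoints are distinct.

\emph{Even $d$.} Apply the lemma only $h-2$ times. This gives a wave $f$ of some slope $s'\geq2$ and amplitude $a$, with $N=N_1m^{h-2}\geq2$ zeros, using $d-1$ rates. Let $q=\lfloor m/\log_2m\rfloor$ and $a_j=a/(4s')^j$. Consider the $q$ functions $\Lo_{s'-1}[f]_{a_j}$, $1\leq j\leq q$, and $q$ distinct constants in $(0,a_{q+1})$. By the proof of Lemma~\ref{lem:mult}, in each rising ramp of $f$ every function crosses every constant. These crossings occur at $q^2$ distinct times, and no third function or constant passes through a crossing point.

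There is a network of $O(q\log q)=O(m)$ comparators that sorts $2q$ numbers~\cite{AKS83}, and a comparator is one minimum and one maximum. Apply it to our $2q$ functions. Each crossing is a cutpoint of an output, which gives $\lfloor N/2\rfloor q^2$ cutpoints. The $q$ new $\Lo$ instructions occur under no negation, so they add only the rate $s'-1$.
\end{proof}

\subsection{Small integer weights suffice}
Repeated use of Lemma~\ref{lem:mult} needs very small constants. The game can compute them itself.

\begin{lem}\label{lem:sub}
Let $Q\geq2$ and $0\leq\theta\leq T-4$ be integers. Suppose that $g,g'\leq2Q$ on $[0,T]$, and that they are equal to numbers $y,y'\geq0$ on $[\theta,T]$. Then $O(1)$ instructions give a function that is at most $1$ everywhere and equals $(y-y')/(2Q)$ on $[\theta+4,T]$. They use the rates $0,\pm(Q-1),\pm Q$, integer intercepts bounded by $QT$, and no transition weights.
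\end{lem}
\begin{proof}
Put $x=t-\theta-2$. For $t\leq\theta$ we have $-Qx\geq2Q$, so $\max(g,-Qx)=\max(y,-Qx)$ everywhere. This function has its corner at $x=-y/Q$. Hence
\[
J(g):=\Lo_{1-Q}\max(g,-Qx)=\max\big(-Qx,\ y/Q-(Q-1)x\big).
\]
The decreasing function $J(g)$ meets the increasing function $-J(g')$ at $x=(y+y')/(2Q(Q-1))\in[0,2]$, at height $(y-y')/(2Q)$. So $\Hi_0\min(J(g),-J(g'))$ is as required.
\end{proof}

With $g'=0$, the lemma divides by $2Q$. With $Q=2$, it produces in $e$ steps any $y\in[0,1]$ such that $4^ey$ is an integer. Indeed, $y=(b-y')/4$ for $b=\lceil4y\rceil$ and some $y'\in[0,1)$ with $4^{e-1}y'$ an integer.

In a chain of such steps, let the $i$th use $\theta=4(i-1)$. Take an integer $\tau$ larger than four times the length of every chain. If $g$ is a function of a chain that settles at $y\in[0,1]$, then $\max(0,\min(g,t-\tau+1))$ is a constant $y$.

\begin{prop}\label{prop:wave}
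Let $k\geq1$, $m\geq2$, $Q=2(k+8)$ and $\lambda=1/(2Q)$. Let $\tau>4(k(m+1)+2)$ be an integer and $T=\tau+8$. An acyclic program of size $O(km)$ defines constants $\lambda^j$ for $0\leq j\leq k(m+1)+2$, and a wave of slope $8$ and amplitude $\lambda^{k(m+1)}$ with $m^k$ zeros, whose ramps lie in $[\tau+2,\tau+4]$. It has no transition weights, its intercepts are integers of magnitude $O(kT)$, and its rates are among
\[
0,\ \pm1,\ \pm(Q-1),\ \pm Q,\ \pm8,\dots,\pm(k+8).
\]
\end{prop}
\begin{proof}
Obtain the constants by successive divisions, starting from $1$. Then apply Lemma~\ref{lem:mult} $k$ times to the wave $[(k+8)(t-\tau-3)]_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take $m=2$ and $T=O(k)$ in Proposition~\ref{prop:wave}. Each of the $2^k$ ramps starts at a cutpoint. After rescaling time, all rates and intercepts are integers of magnitude $O(k^2)$. Lemma~\ref{lem:plain} makes the game plain and preserves the cutpoints.
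\end{proof}

\begin{rem}
Theorem~\ref{thm:exp} contradicts Theorems~3.4 and~5.13 of~\cite{BGH22}, as well as the pseudo-polynomial bounds deduced from them in Section~6 of that article. The gap is in the proof of its Lemma~5.12. The games $\G_{\{\ell_1,\dots,\ell_{i-1}\},r}$ supplied by its Lemma~5.11 have final cost functions that depend on the current time $r$. The proof drops this index and applies Lemmas~5.8 and~5.10 as if the game were fixed. But each new $r$ can bring new affine functions, and our construction keeps producing them.
\end{rem}

\section{SPTGs with unary weights are hard}\label{sec:hard}

A large output does not by itself make the value problem hard. We now let a game perform one step of a computation at each falling ramp of a wave.

\subsection{Register systems}
A \emph{register system} is a map $\Psi$ on real vectors of fixed dimension, of the form
\[
\Psi(Y)_j=\frac{c_j}2\big(G_j(Y)-G'_j(Y)\big).
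\]
Here $c_j\in\{1,2\}$, and each of $G_j,G'_j$ is either $0$ or the maximum of one or two coordinates. We write $Y^i=\Psi^i(Y^0)$.

\begin{lem}\label{lem:tm}
For every deterministic multitape Turing machine, there are a register system $\Psi$ and an integer $D$ with the following property. From a non-empty binary input $w$ one can compute, in quadratic time, a vector $Y^0$ of dyadic numbers with $O(|w|)$ bits such that all coordinates of all $Y^i$ lie in $[\frac18,1]$. If the machine halts within $q\geq1$ steps, then for all $i\geq Dq$ the difference $Y^i_1-Y^i_2$ is positive if it accepts, and zero otherwise.
\end{lem}
\begin{proof}
With a linear slowdown, replace the tapes by binary stacks, and make the halting configurations fixed points. Encode the control state by one bit per state. Following~\cite{SS95}, encode a stack $b_1b_2\cdots$, top first, by $x=\sum_i(2b_i+1)4^{-i}$.

Let $\mathrm{sat}(v)=\min(1,\max(0,v))$. The bit $\mathrm{sat}(4x)$ tells whether the stack is non-empty, and its top is $b_1=\mathrm{sat}(4x-2)$. Pushing $b$ gives $(x+2b+1)/4$, and popping gives $\mathrm{sat}(4x-2b_1-1)$. The applicable rule is a Boolean function of the state and of these bits. The new stack is the maximum, over all rules, of the minimum of the rule's bit and its result.

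One step is thus computed by a fixed circuit with constants $0,1$ and gates for maximum, subtraction and halving. Its inputs lie in $[0,1]$, so all its gate values lie in $[-M,M]$ for some power of two $M$. Represent $v$ by $\hat v=(v+2M)/(8M)\in[\frac18,\frac38]$. This preserves maxima, and
\[
\widehat{u-v}=(1-\hat v)-(\tfrac34-\hat u),\qquad
\widehat{v/2}=\tfrac12\big(1-(\tfrac34-\hat v)\big).
\]
We obtain a circuit whose gates have the form allowed in $\Psi$, with all values and constants in $[\frac18,1]$.

Insert copy gates so that each layer reads only the preceding layer and the constants. Identify the output layer with the input layer, and number the layers $0,\dots,D'-1$. Use one register per gate, and one self-copying register per constant. Initialise every gate with its value on the initial configuration. By induction, after $qD'+i$ updates with $0\leq i<D'$, the layers below $i$ hold their values on configuration $q+1$, and the others hold their values on configuration $q$. Let register~$1$ represent the bit of the accepting state in layer $0$, and let register~$2$ be the constant~$\hat0$.
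\end{proof}

\subsection{One update per period}
Take the wave $f$ of Proposition~\ref{prop:wave} with $m$ even. Negate it if necessary so that its first ramp falls. Let $a$ be its amplitude, and put
\[
\eta=\lambda^2a,\qquad E=[f]_\eta,\qquad F=\big[\Lo_7[f]_{\lambda a}\big]_\eta .
\]
Let $z_1<\dots<z_N$ be the falling zeros of $f$, so that $N=m^k/2$. Put $u_i=z_i-\eta/8$, and let $v_i$ be the end of the next rising ramp of $E$. Put also $v_0=\tau+1$ and $u_{N+1}=T$.

The functions $E$ and $F$ fall together. At a rising zero $z$ of $f$, formula~\eqref{eq:delay} shows that $F$ starts to rise at $z+\lambda a/56-\eta/7$. As $\lambda\leq1/32$, this is later than $z+\eta/8$, when $E$ has finished rising. We thus have the following two properties.
\begin{itemize}
\item[(a)] On $[u_i,v_i]$, with $x=t-z_i$, we have $F=\max(-8x,-\eta)$ and $E\geq F$. Equality holds for $|x|\leq\eta/8$.
\item[(b)] On the rest of $[\tau,T]$, we have $E=\eta$.
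\end{itemize}

Let $\Psi$ and $Y^0$ be as in Lemma~\ref{lem:tm}, and let $\gamma_j$ be a constant $\eta Y^0_j$. We add the cyclic definitions
\begin{align*}
P_j&=\Hi_{c_j-8}\min(G_j(H),F),\qquad P'_j=\Hi_{c_j-8}\min(G'_j(H),F),\\
B_j&=\max\big(\tau+1-t,\ \min(\gamma_j,\max(P_j,-P'_j,E))\big),\qquad H_j=\Lo_0B_j .
\end{align*}

Every cycle of the resulting game visits some $H_j^\pm$. After each such visit, \Min{} can leave the cyclic part: towards $\gamma_j^+$ after $H_j^+$, and towards the mirror of $\tau+1-t$ after $H_j^-$. As all transition weights are zero, all values are finite.

By the optimality equations, each of the two families $(V_{g^+})_g$ and $(-V_{g^-})_g$ satisfies the instructions, except that a negation reads its argument in the other family. The two families agree on the acyclic part. The next lemma is stated and proved for both at once.

\begin{lem}\label{lem:reg}
For $0\leq i\leq N$, we have $H=\eta\,8^{-i}Y^i$ on $[v_i,u_{i+1}]$.
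\end{lem}
\begin{proof}
We prove by induction both the statement and, for $i<N$, the equalities
\begin{equation}\label{eq:sample}
P_j(u_{i+1})=G_j(H(u_{i+1})),\qquad P'_j(u_{i+1})=G'_j(H(u_{i+1})).
\end{equation}

\emph{Base case.} We have $B_j\geq1$ before $\tau$. By (b), $B_j=\max(\tau+1-t,\gamma_j)$ on $[\tau,u_1]$. So $H_j=\eta Y^0_j$ on $[v_0,u_1]$.

In the maximum defining $P_j(u_1)$, times before $v_0$ contribute negative numbers, because $F\leq1$, $u_1-v_0\geq1$ and $c_j-8\leq-6$. Later times contribute at most $G_j(H(u_1))\in[0,\eta]$. This bound is attained at $u_1$, where $F=\eta$. The same applies to $P'_j$.

\emph{Inductive case.} Assume the claims for some $i<N$. Write $[u,v]=[u_{i+1},v_{i+1}]$ and $x=t-z_{i+1}$.

We first show that the feedback through $H$ has no effect on $[u,v]$. By (a), $F$ is non-increasing there. For $u\leq t'\leq t\leq v$, we therefore have
\[
B_j(t')\geq\min(\gamma_j,E(t'))\geq\min(H_j(u),F(t)).
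\]
It follows that $\min(H_j(u),F(t))\leq H_j(t)\leq H_j(u)$. Hence $\min(H_j(t),F(t))=\min(H_j(u),F(t))$ for all $j$.

Fix $j$, and let $c=c_j$, $y=G_j(H(u))$ and $y'=G'_j(H(u))$. By distributivity, $\min(G_j(H),F)=\min(y,F)$ on $[u,v]$. This function starts to fall at $x=-y/8$. With~\eqref{eq:sample}, we obtain
\[
P_j=\max\big(-\eta,\ \min(y,\ cy/8-(8-c)x)\big)\qquad\text{on }[u,v],
\]
and the same formula with $y'$ for $P'_j$.

So $P_j$ is non-increasing and $-P'_j$ is non-decreasing. At $x=c(y+y')/(16(8-c))\in[0,\eta/8]$, both are equal to
\[
\zeta=c(y-y')/16=\eta\,8^{-i-1}Y^{i+1}_j ,
\]
and $E\leq0$ at that point. As all coordinates of the orbit lie in $[\frac18,1]$, we have $0<\zeta\leq H_j(u)\leq\gamma_j$. The minimum of $B_j$ on $[u,v]$ is therefore $\zeta$, and $H_j(v)=\zeta$. By (b), $B_j=\gamma_j$ on $[v,u_{i+2}]$, so $H_j$ keeps this value.

Finally, the formula for $P_j$ gives $P_j(v)\leq0$, since $x\geq\eta/8$ at $v$. Likewise $P'_j(v)\leq0$. If $i+1<N$, times before $v$ thus contribute nothing positive at $u_{i+2}$, and~\eqref{eq:sample} follows as in the base case.
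\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in EXPTIME follows from Theorem~\ref{thm:upper}.

Fix a machine and an input $w$. The number of registers is constant. Each $\gamma_j$ is produced by $O(|w|+km)$ uses of Lemma~\ref{lem:sub}, so we may take $T=O(|w|+km)$. By Lemma~\ref{lem:reg}, $H$ is constant from time $\tau+4$ on. Apply Lemma~\ref{lem:sub} to $\min(H_1,1)$ and $\min(H_2,1)$, with $Q=2$ and $\theta=\tau+4$. The output has value $\eta\,8^{-N}(Y^N_1-Y^N_2)/4$ at time $T$.

Rescale time and apply Lemma~\ref{lem:plain}. We obtain a plain SPTG with $O(|w|+km)$ locations and transitions, and weights at most $2W=O(k(|w|+km))$. To the rates of Proposition~\ref{prop:wave} we have added $\pm2,\pm6,\pm7$, and then at most two more. So there are at most $2k+17$ rates. If the machine halts within $m^k/(2D)$ steps, it rejects $w$ exactly when the output location has value at most $2W$ at clock value $0$.

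For a machine running in exponential time, take $m=2$ and $k$ polynomial in $|w|$. The reduction runs in polynomial time even with unary numbers. This proves EXPTIME-hardness.

Now fix $d\geq25$ and let $k=\lfloor(d-17)/2\rfloor\geq4$. By the time hierarchy theorem~\cite{HS66}, some language is decidable in time $O(|w|^k)$ but not in time $O(|w|^{k-1})$. For its machine, $m=O(|w|)$ suffices. The game then has $O(|w|)$ locations and transitions and weights $O(|w|)$, and can be written down in time $O(|w|^3)$. Add isolated final locations of cost zero until $n\geq2W$; we still have $n=O(|w|)$. Since $d/2-10\leq k-1$, an algorithm running in time $O(n^{d/2-10})$ would decide the language in time $O(|w|^{k-1})$.
\end{proof}

\section{Beyond simple games}

In a general one-clock PTG, each transition has an interval as its guard and may reset the clock. As in~\cite{BGH22}, we assume that all guards lie in a bounded interval $[0,M]$. The \emph{open regions} are the open intervals between consecutive endpoints of guards, $0$ being counted as an endpoint.

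\begin{cor}
Consider a one-clock PTG with $n$ locations, $g$ open regions and clock bound $M$. Let $d$ be the number of distinct values among $0$ and its rates. On each open region, every value function is infinite, or continuous and piecewise affine. In total, at most $9(g+MR)(6n+1)^{\lfloor d/2\rfloor+1}$ cutpoints lie inside open regions.
\end{cor}
\begin{proof}
Fix an open region $(a,b)$, and keep only the transitions whose guards contain it. Redirect each resetting transition with target $\ell$ to a final location of constant cost $\Val(\ell,0)$. If a non-urgent location $\ell$ could originally take a transition at a clock value at least $b$, give it a transition of weight zero to a final location of cost $(b-\nu)\pi(\ell)+\Val(\ell,b)$. Represent a cost $+\infty$ by an urgent dead end. Represent a cost $-\infty$ by an urgent location of \Min{} with a loop of weight $-1$ and a transition to a final location.

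We have only replaced continuations of plays by their values. So, with all guards equal to $[a,b)$, the new game has the original values on $(a,b)$.

Closing the guards to $[a,b]$ does not change these values. Indeed, either player can imitate a strategy of the closed game in the half-open one. When told to wait until $b$, it waits until the clock is at least $b-\varepsilon$, and from then on plays without delay as if the clock were $b$. This changes prices by $O(R\varepsilon)$.

Rescale $[a,b]$ to $[0,1]$. We obtain a simple game with at most $3n$ locations and at most $d$ rates, bounded by $(b-a)R$ in absolute value. Its rates and intercepts need not be integers or rationals, but the cutpoint bound of Section~\ref{sec:upper} uses only that transition weights are integers. The region thus contains at most $9(1+(b-a)R)(6n+1)^{\lfloor d/2\rfloor+1}$ cutpoints. Sum over the regions.
\end{proof}

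This bounds the size of the value functions only. The proof takes the values at resets as given, and does not compute them.

\section{Conclusion}

The complexity of SPTGs with small weights is governed by the number $d$ of their rates. For each fixed $d\geq3$, the largest number of cutpoints has degree exactly $\lfloor d/2\rfloor+1$ in the number of locations, and is linear in the largest rate, up to logarithmic factors. The games can be solved in pseudo-polynomial time for fixed $d$, with an exponent that must grow linearly with $d$. No such algorithm exists for unbounded $d$.

Three questions remain open. We do not know whether the logarithmic factors in Theorem~\ref{thm:tight} are necessary. Our upper and lower bounds on the exponent of the running time differ by a constant factor. Finally, we do not know whether games with a fixed number of rates can be solved in pseudo-polynomial time when they have both resets and negative weights.

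\end{document}
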